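# Variables versus Search in Constraint Models for Supertrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A supertree combines small phylogenetic trees into one tree on $n$ species. The ultrametric model of Moore and Prosser has $\binom n2$ integer variables, and bounds propagation alone decides whether a supertree exists, even with relative divergence dates. We ask whether fewer variables could suffice. We allow any model whose variables depend only on $n$ and which posts one constraint, of arbitrary arity and complexity, for each triple or comparison of dates. The solver enforces bounds consistency, branches on variables and does not learn nogoods.

For domains of polynomial size, we prove that a model that never searches needs $\Omega(n^2/\log^2 n)$ variables, even for triples alone. With dates, and for fixed $0<\varepsilon<1$, every model with $n^{2-\varepsilon}$ variables needs search trees of size $2^{\Omega(n^{\varepsilon/4}/\log^2 n)}$ on some incompatible input, whatever the branching strategy. We construct a model with that many variables that achieves $2^{O(n^{\varepsilon}\log^4 n)}$. For triples alone, $2n-1$ variables admit refutations of polynomial size.

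## 1. Introduction

Large phylogenies are assembled from small ones. Each study contributes a few facts: that two species are closer to each other than to a third, or that one divergence preceded another. The supertree problem asks for a single tree that agrees with all of them. Specialised polynomial time algorithms exist (Aho, Sagiv, Szymanski, & Ullman, 1981; Bryant, Semple, & Steel, 2004). The attraction of constraint programming is that a new kind of fact needs only a new constraint.

Gent, Prosser, Smith, and Wei (2003) introduced a model with one variable for each pair of species. Moore and Prosser (2008) gave it a bounds-consistent propagator, which eliminated search and cut the memory of the base model from cubic to quadratic. What remains is the matrix of variables itself. A tree can be written down with $O(n)$ integers, so one might hope to save another factor of $n$.

We show that, for bounds propagation and backtracking, almost none of this factor can be saved without a penalty. The table summarises the results for domains of polynomial size and fixed $0<\varepsilon<1$. Models are those of Section 2.2, whose variables are fixed before the input is seen.

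| Input | Variables | Worst-case leaves of the smallest refutation | Source |
|---|---|---|---|
| triples and dates | $\binom n2$ | $1$ in the ultrametric model | Moore and Prosser |
| triples | $o(n^2/\log^2 n)$ | more than $1$ in every model | Theorem 1 |
| triples and dates | $n^{2-\varepsilon}$ | $2^{\Omega(n^{\varepsilon/4}/\log^2 n)}$ in every model | Theorem 2 |
| triples | $2n-1$ | at most $n^7$ in some model | Theorem 3 |
| triples and dates | $n^{2-\varepsilon}$ | $2^{O(n^{\varepsilon}\log^4 n)}$ in some model | Theorem 4 |

Theorem 2 is the main result. It assumes nothing about what the variables mean or how much time the propagators take.

We begin by defining models and search. Next we review earlier lower bounds and treat models that never search. We then extend the argument through a whole search tree. Finally we give the two constructions and say what is left open.

## 2. Background

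This section fixes the problem and the class of models. Logarithms are to base 2, and $n\ge3$.

### 2.1 The Supertree Problem with Dates

The internal nodes of a rooted tree carry integer ranks that increase away from the root. For distinct species $a,b$, let $M_{ab}$ be the rank of their most recent common ancestor (mrca). The symmetric matrices that arise are exactly the *ultrametric* ones, those with

$$M_{ac}\ge\min(M_{ab},M_{bc})\qquad\text{for all distinct }a,b,c. \tag{1}$$

We identify a tree with its matrix. Only the order of the ranks matters, so they can be taken from $\{1,\dots,n-1\}$ when convenient.

A *statement* $cd\prec ab$ says that $c$ and $d$ diverged before $a$ and $b$, that is, $M_{cd}<M_{ab}$. This is the *predates* relation of Bryant et al. (2004). The *triple* $(ab)c$ is the special case $ac\prec ab$. An *input* is a set of statements. It is *compatible* if some tree satisfies all of them.

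### 2.2 Models, Propagation and Search

**Definition 1.** *A* model *for $n$ species has variables $X_1,\dots,X_V$, each ranging over an interval of $D$ integers, and a set $R_\tau$ of $V$-tuples for each statement $\tau$. An input $\Sigma$ must be compatible if and only if $\bigcap_{\tau\in\Sigma}R_\tau\ne\emptyset$. A* triple model *is defined in the same way for triples only.*

Constraints that are posted for every input, such as (1), can be folded into each $R_\tau$. This only strengthens propagation. A model that supports further kinds of input, such as fans or nested taxa, is still subject to our lower bounds.

A *box* is a product of $V$ nonempty integer intervals. It is *stable* for $\Sigma$ if, for every $\tau\in\Sigma$, each endpoint of each interval is attained by a tuple of $R_\tau$ inside the box. This is bounds(Z)-consistency. The smallest box containing two stable boxes is stable. *Propagation* replaces a box by its largest stable sub-box, and fails if there is none.

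**Definition 2.** *A* refutation *of $\Sigma$ is a finite search tree whose root receives the full box. Each node propagates the box it receives. If propagation fails, the node is a leaf. Otherwise it cuts the interval of one variable into two or more subintervals and passes the resulting boxes to its children.*

*The* search size *$S$ of a model is the maximum, over incompatible inputs, of the least number of leaves in a refutation. The model is* search-free *if $S=1$.*

Moore and Prosser (2008, Theorem 4 and Section 6.1) show that the ultrametric model, with $V=\binom n2$ and $D=n-1$, is search-free.

Three points about scope are worth making.

- Branching may depend on the whole input, but the variables and the sets $R_\tau$ may not. Some such restriction is needed, or the modeller could simply solve the problem first.
- Our lower bounds use only the fact that propagation preserves stable sub-boxes. They therefore cover weaker propagators too.
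- A variable whose $d$ values can be removed individually counts as $d$ Boolean variables. Under domain consistency, with branching on $X=v$ or $X\ne v$, we thus bound the total number of domain values. We do not exclude $O(n)$ such variables with $O(n)$ values each, as in the successor representation of Beldiceanu, Flener, and Lorca (2008).

## 3. Models That Do Not Search

We review what is known, develop three tools, and apply them to triples.

### 3.1 Previous Work on Lower Bounds

Different binary trees need different tuples, so $V\log D=\Omega(n\log n)$. We know of no stronger earlier bound for the models of Definition 1.

Bodirsky and Mueller (2011) showed that Datalog cannot decide compatibility of triples. That result does not cover re-encodings by integer variables. Bessiere, Katsirelos, Narodytska, and Walsh (2009) used monotone circuits to bound decompositions of propagators into clauses, whereas our constraints are arbitrary. The closest results in spirit concern all linear formulations of a problem (Yannakakis, 1991), and the number of integer variables in mixed-integer formulations (Cevallos, Weltge, & Zenklusen, 2018).

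Our proofs borrow several ideas. For one fixed encoding, Ben-Sasson, Impagliazzo, and Wigderson (2004) derived exponential lower bounds on backtracking from graph pebbling. Bounding search by an adversary who repeatedly offers a choice is due to Pudlák and Impagliazzo (2000). Deleting thin parts of a set, and consulting an adversary when too much has been revealed, come from Raz and McKenzie (1999). Chan, Lee, Raghavendra, and Steurer (2016) hid a small instance at a random position in a large one to defeat arbitrary linear programs. Gavinsky, Kempe, Kerenidis, Raz, and de Wolf (2007) used the inequality of Kahn, Kalai, and Linial (1988) to show that large sets reveal little about parities of hidden pairs.

### 3.2 Faces and Cores

We will use families of trees $M^x$ indexed by the points $x$ of a Boolean cube $U$. Given a model, choose for each $x$ a tuple $\varphi(x)$ that lies in $R_\tau$ for every $\tau$ true in $M^x$. Such a tuple exists because those statements are compatible.

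A *face* of a nonempty set $\Omega\subseteq U$ is the subset on which one coordinate of $\varphi$ takes its least value over $\Omega$, or its greatest. There are at most $2V$ faces. The *hull* of $\Omega$ is the smallest box containing $\varphi(\Omega)$. The *density* of $\Omega$ is $|\Omega|/|U|$.

**Lemma 1.** *Suppose that, for each $\tau\in\Sigma$, each face of $\Omega$ contains a point $x$ such that $M^x$ satisfies $\tau$. Then the hull of $\Omega$ is stable for $\Sigma$.*

*Proof.* The tuple $\varphi(x)$ lies in $R_\tau$ and in the hull, and it attains the endpoint that defines the face. □

**Lemma 2.** *Every nonempty $\Omega$ has a nonempty subset whose faces each have at least $|\Omega|/(VD)$ points.*

*Proof.* While the current set has a face with fewer than $|\Omega|/(VD)$ points, delete that face. Each deletion permanently removes one value of one coordinate. There are at most $VD$ deletions, so fewer than $|\Omega|$ points are lost. □

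Fix one such subset for each $\Omega$ and call it $\operatorname{core}(\Omega)$. It does not depend on any input.

For a set $Q$ of coordinates of the cube, put $\chi_Q(x)=(-1)^{\sum_{i\in Q}x_i}$. Let $\beta_F(Q)$ be the mean of $\chi_Q$ over $F\subseteq U$. The next lemma is a standard form of the inequality of Kahn et al.

**Lemma 3.** *If $F$ has density at least $2^{-L}$, where $L\ge1$, then $\sum_{|Q|=k}\beta_F(Q)^2\le4L^k$.*

*Proof.* Bonami's inequality says that a real function $f$ of degree at most $k$ on the uniform cube satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $f=\sum_{|Q|=k}\beta_F(Q)\chi_Q$ and $q=L+1$. The sum to be bounded equals both $\|f\|_2^2$ and the mean of $f$ over $F$. That mean is at most

$$2^{L/q}\|f\|_q\le2L^{k/2}\|f\|_2 .$$

Hence $\|f\|_2\le 2L^{k/2}$. □

### 3.3 A Nearly Quadratic Lower Bound

**Theorem 1.** *Every search-free triple model satisfies*

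$$V\log^2(2VD)\ \ge\ \frac{(n-1)(n-3)}{288}.$$

*Proof.* Let $U=\{0,1\}^{n-1}$. For $a,b<n$, let $M^x_{ab}$ be $2$ if $x_a=x_b$ and $1$ otherwise. Put $M^x_{an}=0$.

Let $L=\log(2VD)$. Mark a pair of species $a,b<n$ if $|\beta_F(\{a,b\})|\ge1/3$ for some face $F$ of $\operatorname{core}(U)$. By Lemmas 2 and 3, each face marks at most $36L^2$ pairs. At most $72VL^2$ pairs are marked in all.

If the claimed inequality fails, more than $(n-1)^2/4$ pairs are unmarked. By Mantel's theorem, a graph with $n-1$ vertices and that many edges contains a triangle. Let $a,b,c$ be an unmarked triangle. The indicator that $M^x$ satisfies $(ab)c$ is

$$\tfrac14\left(1+\chi_{\{a,b\}}-\chi_{\{a,c\}}-\chi_{\{b,c\}}\right).$$

Its mean is positive on every face of $\operatorname{core}(U)$, and the same holds for $(ac)b$. By Lemma 1, the incompatible input $\{(ab)c,(ac)b\}$ has a stable box. So the model is not search-free. □

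All triples $(ij)n$ hold in every $M^x$, so they can be added to this input. Dropping the species or pairs that the input does not mention therefore gives no escape.

The exponent of the logarithm cannot be reduced. A single variable whose $2^{O(n\log n)}$ values list all trees gives a search-free model.

## 4. Models That Search

Theorem 1 leaves open that a little search might make up for the missing variables. We now show that, with dates, it cannot. The hard input is a network of implications among a few pairs, hidden in large pools of species. The ultrametric model records each conclusion in the variable for that pair. A small model usually has nowhere to record it.

Fix a model with $n\le V\le n^2$, and put

$$K=\left\lfloor\tfrac1{17}(n^2/V)^{1/4}\right\rfloor,\qquad m=\left\lceil84K\sqrt V\right\rceil,\qquad N=1152\,VK^2 .$$

Assume for now that $K$ exceeds a sufficiently large absolute constant. Then

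$$K^4\le V,\qquad m^2\ge6N,\qquad 3Km+2\le\tfrac{255}{289}n+2\le n. \tag{2}$$

### 4.1 A Family of Incompatible Inputs

In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex when all its predecessors carry pebbles. Pebbles may be removed at any time. The *price* of a vertex is the least number of pebbles, in use at one time, that suffices to pebble it.

Paul, Tarjan, and Celoni (1977) proved that for all large $K$ there is an acyclic graph $G$ with $K$ vertices and in-degree at most two in which some vertex $z_0$ has price $P=\Omega(K/\log K)$. Number its vertices $1,\dots,K$ in topological order. Give each vertex $v$ a first and a second predecessor, $v'$ and $v''$, writing $0$ for one that is missing.

For each vertex $v$, reserve three sets $A_v,B_v,C_v$ of $m$ species. Their union is the *pool* of $v$. Reserve two more species $a_0,c_0$. By (2), all these can be disjoint.

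A *placement* $e$ selects $a_v\in A_v$, $b_v\in B_v$ and $c_v\in C_v$ for every $v$. The input $\Sigma_e$ consists of

$$a_{v'}c_{v'}\prec a_vb_v,\qquad a_{v''}c_{v''}\prec b_vc_v\qquad(1\le v\le K), \tag{3}$$

together with

$$a_{z_0}c_{z_0}\prec a_0c_0. \tag{4}$$

By induction on $v$, (1) and (3) imply $M_{a_vc_v}>M_{a_0c_0}$ for every $v\ge1$. This contradicts (4), so $\Sigma_e$ is incompatible.

Let $U$ have one bit for each species in the pools. Define

$$M^x_{ij}=\begin{cases}v&\text{if }i,j\text{ are in the pool of }v\text{ and }x_i\ne x_j,\\ K+1+v&\text{if }i,j\text{ are in the pool of }v\text{ and }x_i=x_j,\\ K+1&\text{if }\{i,j\}=\{a_0,c_0\},\\ 0&\text{otherwise.}\end{cases}$$

This is a tree in which each pool hangs from the root and splits according to $x$. Neither these trees nor $\varphi$ depend on the placement.

Given $e$ and $x$, the *state* of $v$ is the pair of bits $(x_{a_v}\oplus x_{b_v},\ x_{b_v}\oplus x_{c_v})$. Call $v$ *even* if the two bits agree, which means $x_{a_v}=x_{c_v}$. The dummy vertex $0$ counts as even. Comparing ranks shows that the states determine which statements hold in $M^x$:

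- The first statement of (3) is false exactly when $v'$ is even and the first bit of $v$ is 1.
- The second is false exactly when $v''$ is even and the second bit of $v$ is 1.
- Statement (4) is false exactly when $z_0$ is even.

### 4.2 An Adversary

The following is the usual pebbling adversary, adapted to these states.

**Lemma 4.** *There is a deterministic rule, independent of $e$, that receives up to $P-3$ vertices one at a time and answers each with a state. At every moment, each single statement of $\Sigma_e$ is satisfied by some assignment of states that extends the answers so far.*

*Proof.* Let $p(z,T)$ be the price of $z$ in $G-T$. We use three facts, for distinct $v,z\notin T$.

(a) $p(z,T)\le\max\{p(v,T),\ p(z,T\cup\{v\})+1\}$, since we can pebble $v$ first and leave that pebble in place.

(b) If $G-T$ has no path from $v$ to $z$, then $p(z,T\cup\{v\})=p(z,T)$.

(c) If $p(z,T)\ge4$, then $z$ has a predecessor $u$ in $G-T$ with $p(u,T)\ge p(z,T)-1$. Otherwise, pebbling its predecessors in turn and then $z$ would be too cheap.

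The rule maintains a set $T$ of vertices with state $(0,0)$, and a path in $G-T$ from a vertex $z$ to $z_0$. The vertex $z$ has no state. Every other vertex of the path has state $(1,0)$ or $(0,1)$, according as the path enters it from its first or second predecessor. Initially $T=\emptyset$ and $z=z_0$.

If the requested vertex $v$ already has a state, return that state. Otherwise there are two cases.

1. If $v\ne z$ and $p(z,T\cup\{v\})\ge p(z,T)-1$, add $v$ to $T$.
2. In the remaining case, $p(v,T)\ge p(z,T)$ and $G-T$ has a path from $v$ to $z$. This is trivial when $v=z$, and otherwise follows from (a) and (b). Extend the maintained path backwards to $v$, and then to a predecessor $u$ of $v$ given by (c). Make $u$ the new $z$. Since $G$ is acyclic, no earlier state changes.

Now $v$ has a state, which is returned. Each request lowers $p(z,T)$ by at most one, so (c) applies throughout the first $P-3$ requests.

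At any moment, give $(0,0)$ to all vertices that have no state. The only false statement is the one for the first edge of the path, or (4) if $z=z_0$. That statement becomes true if $z$ is given $(1,0)$ instead. □

### 4.3 What a Face Can Reveal

A *link* at $v$ is a pair of species taken from two different sets among $A_v,B_v,C_v$. A *clue* of order $j\ge1$ is a union of links at $j$ distinct vertices, so it has $2j$ species. A placement *contains* a clue if it selects all those species.

Put $\delta=1/(15K)$. A set $F$ *flags* a clue $Q$ of order $j$ if one of the following holds:

1. $j=1$ and $|\beta_F(Q)|>1/12$.
2. $j=2$ and both links $Q'$ of $Q$ have $|\beta_F(Q')|>\delta$.
3. $j\ge2$ and $|\beta_F(Q)|>\delta^j$.

Flagging does not depend on the placement.

**Lemma 5.** *Any $2V$ sets, each of density at least $2^{-K}$, together flag at most $N^j$ clues of order $j$.*

*Proof.* Apply Lemma 3 with $L=K$. One set flags at most $576K^2$ clues of order one, which settles $j=1$.

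Under condition 3, one set flags at most $4(225K^4)^j$ clues. It has at most $4\cdot225K^4$ links with $|\beta_F|>\delta$, so it flags at most $8(225K^4)^2$ clues under condition 2. For $j\ge2$ the total is therefore at most $24\cdot225^j\,VK^{4j}$.

This is at most $N^j$, because $24\cdot225^j\le1152^j$, and (2) gives $K^{2j}\le V^{j/2}\le V^{j-1}$. □

Fix a placement and a set $I$ of vertices. Call $F$ *balanced outside $I$* if every assignment of states to the vertices outside $I$ occurs on $F$, and none occurs more than three times as often as another.

**Lemma 6.** *Suppose that a nonempty set $F$ flags no clue that is contained in $e$ and has all its vertices outside $I$. Then $F$ is balanced outside $I$.*

*Proof.* The three nontrivial parities of the state of $v$ correspond to the links $a_vb_v$, $b_vc_v$ and $a_vc_v$. So the nonconstant characters of the states outside $I$ are exactly the $\chi_Q$, where $Q$ is a clue contained in $e$ and avoiding $I$. By Fourier inversion, the probability on $F$ of any assignment is $4^{-(K-|I|)}(1+\eta)$, where $|\eta|\le\sum_Q|\beta_F(Q)|$ over these clues.

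Among these clues, the links with $|\beta_F|>\delta$ all lie at one vertex, by condition 2. By condition 1 they contribute at most $3/12$. Every other clue of order $j$ contributes at most $\delta^j$, for a total of at most

$$(1+3\delta)^K-1\le\exp(1/5)-1<1/4 .$$

Thus $|\eta|\le1/2$, as required. □

### 4.4 Hiding the Input from the Model

Put

$$r=\min\{P-3,\lfloor K/6\rfloor\},\qquad \ell=\log(4VD),\qquad t=\lfloor r/\ell\rfloor,$$

and assume $t\ge1$.

Figure 1 describes a process that maintains a set $\Omega$ of trees and a set $I$ of vertices whose states have been fixed. When a face reveals something about the hidden pairs, we concede their states, as chosen by Lemma 4. When no face does, we may move into any face.

```text
Start with Ω ← U and I ← ∅.

A clue is available if e contains it, it has no vertex in I,
and some face of core(Ω) flags it.

Concede
  choose an available clue, and let J be its set of vertices
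  if |I| + |J| > r then stop with overflow
  ask the rule of Lemma 4 for the states of J, in increasing order
  Ω ← {x ∈ Ω : the vertices of J have those states}
  I ← I ∪ J

Descend (allowed at most t times, and only if no clue is available)
  Ω ← any face of core(Ω)
```

*Figure 1: The two moves. A play for $e$ is any legal sequence of moves.*

**Lemma 7.** *At every position of a play:*

1. *all points of $\Omega$ give $I$ the states answered by the rule;*
2. *$\Omega$ is balanced outside $I$; and*
3. *every face of $\operatorname{core}(\Omega)$ has density at least $2^{-K}$.*

*Proof.* The first claim is immediate. The second holds initially. A concession preserves it, since the new counts of assignments are some of the old counts. A descent preserves it by Lemma 6.

By balance, a concession of order $j$ retains a fraction at least $4^{-j}/3\ge2^{-4j}$ of $\Omega$. By Lemma 2, passing to a face of the core retains a fraction at least $2^{-\ell}$. The faces in the third claim therefore have density at least $2^{-(t+1)\ell-4r}$. Finally, $(t+1)\ell+4r\le6r\le K$. □

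A solver chooses its branches knowing $e$, and one concession may make further clues available. The next lemma controls all such cascades at once.

**Lemma 8.** *For at least half of all placements, no play overflows.*

*Proof.* Record a descent by its variable and by which end of the range it uses. Record a concession by its clue, together with the third selected species at each vertex of the clue. A record determines every position of the play without reference to the rest of $e$.

The records that occur for at least one placement form a finite rooted tree under extension. A record has at most $2V$ extensions by a descent. By Lemmas 5 and 7, it has at most $N^jm^j$ extensions by a concession of order $j$.

Give a descent weight $1/(4V)$, and a concession of order $j$ weight $(2/m^3)^j$. By (2), the moves extending any record have total weight at most

$$\frac12+\sum_{j\ge1}\left(\frac{2N}{m^2}\right)^j\le\frac12+\sum_{j\ge1}3^{-j}=1 .$$

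Let the weight of a record be the product of the weights of its moves. Overflowing records are leaves of the tree, so their weights sum to at most 1.

An overflowing record names the three selected species at each of $s\ge r+1$ distinct vertices. It can occur for at most a fraction $m^{-3s}$ of placements. Since $(4V)^t\le2^r$, its weight is at least

$$(4V)^{-t}\,2^s\,m^{-3s}\ \ge\ 2m^{-3s}.$$

Summing over overflowing records proves the lemma. □

### 4.5 The Size of the Search Tree

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that every model with $n\le V\le n^2$ has*

$$\log S\ \ge\ \left\lfloor\frac{\gamma\,(n^2/V)^{1/4}}{\log n\,\log(nD)}\right\rfloor .$$

*Proof.* If $K$ is below the absolute constant assumed above, the right side is zero for small enough $\gamma$. Otherwise $r=\Omega(K/\log n)$ and $\ell=O(\log(nD))$, so it suffices to prove $S\ge2^t$. We may assume $t\ge1$.

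Fix a placement $e$ for which no play overflows, and any refutation of $\Sigma_e$. We prove the following claim by downward induction on $d$.

> If a play with $d$ descents reaches $\Omega$, and a node receives a box containing $\varphi(\Omega)$, then the subtree at that node has at least $2^{t-d}$ leaves.

The case $d=t$ is trivial. For $d<t$, extend the play by concessions until no clue is available. This terminates without overflow, and it only shrinks $\Omega$. Let $B$ be the hull of the resulting $\operatorname{core}(\Omega)$.

Every face of this core agrees with the rule's answers on $I$. By Lemma 6, it also realises every assignment of states outside $I$. By Lemma 4, it therefore contains a tree satisfying any given statement of $\Sigma_e$. So $B$ is stable, by Lemma 1.

It follows that a node receiving a box that contains $B$ is not a leaf, and its box still contains $B$ after propagation. Move down the refutation for as long as some child receives all of $B$. We reach a node that cuts a variable so that its two endpoints in $B$ go to different children.

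The images under $\varphi$ of the two corresponding faces lie in the boxes of those two children. Moving to either face is a legal descent. By induction, each child has at least $2^{t-d-1}$ leaves in its subtree, which proves the claim.

Apply the claim to the root, with $\Omega=U$ and $d=0$. □

A model with $V<n$ can be padded with constant variables, so the bound for $V=n$ applies to it.

**Corollary 1.** *If $D$ and $S$ are bounded by polynomials in $n$, then $V=\Omega(n^2/\log^{12}n)$.*

As in Section 3, the hard input can mention every pair of species. Each pair has rank zero in every $M^x$ or positive rank in every $M^x$. We may add all statements saying that a pair of the first kind predates one of the second, and the proof is unchanged.

## 5. Models with Fewer Variables

We now give two constructions. The first shows that Theorem 2 fails for triples alone. The second shows that, with dates, search can be traded against variables gradually. Neither construction covers fans. Ranks in this section lie in $\{1,\dots,n-1\}$.

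### 5.1 Refutation by Questions

For an input $\Sigma$, let $H(\Sigma)$ be the graph with an edge $ab$ for each statement $cd\prec ab$. The next lemma is the failure condition of the algorithms of Aho et al. (1981) and Bryant et al. (2004).

**Lemma 9.** *An incompatible input has a nonempty subset $\Sigma'$ such that $c$ and $d$ are connected in $H(\Sigma')$ for every statement $cd\prec ab$ of $\Sigma'$.*

*Proof.* Put $\Sigma_0=\Sigma$. Let $\Sigma_{j+1}$ consist of the statements $cd\prec ab$ of $\Sigma_j$ for which $c,d$ are connected in $H(\Sigma_j)$. If this sequence stabilises at a nonempty set, we are done.

Otherwise let $M_{ab}$ count the indices $j$ for which $a,b$ are connected in $H(\Sigma_j)$. The connectivity relations are nested, so (1) holds. A statement $cd\prec ab$ in $\Sigma_j\setminus\Sigma_{j+1}$ has $M_{cd}\le j<M_{ab}$. Thus $\Sigma$ would be compatible. □

**Lemma 10.** *Encode each tree $M$ by a tuple $\psi(M)$, and put $R_\tau=\{\psi(M):M\text{ satisfies }\tau\}$. Suppose that each incompatible $\Sigma$ has a deterministic procedure that asks questions "$X_i\le\theta$?" about $\psi(M)$ and then names a statement of $\Sigma$ that is false in $M$. If each procedure has at most $S_0$ different runs as $M$ varies, then these sets form a model with $S\le S_0$. The same holds for triple models.*

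*Proof.* A tuple on which the procedure names $\tau$ is not in $R_\tau$. So the sets $R_\tau$ of an incompatible input have no common tuple, while those of a compatible input clearly have one.

To build a refutation, branch on the procedure's questions, skipping those already decided by the current box. Propagation fails by the time a statement is named. Both endpoints of a stable interval are supported, so each child receives some $\psi(M)$. Different leaves therefore correspond to different runs. □

We use two operations. *Reading* a variable has at most $D$ outcomes. *Sweeping* a list of variables asks, for increasing $\theta$, whether each in turn is at most $\theta$, and stops at the first yes. It finds their minimum and a variable attaining it. A sweep of $k$ variables has at most $kD$ outcomes. Maxima are found symmetrically.

### 5.2 Triples Alone

**Theorem 3.** *There is a triple model with $V=2n-1$, $D=n$ and $S\le n^7$.*

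*Proof.* Draw the tree in the plane. Let $X_a$ be the position of species $a$ from the left. Let $Y_p$ be the rank of the mrca of the leaves at positions $p$ and $p+1$. When $X_a<X_b$,

$$M_{ab}=\min\{Y_p:X_a\le p<X_b\}.$$

Take $\Sigma'$ from Lemma 9, and a component $C$ of $H(\Sigma')$ that has an edge. Each edge $ab$ of $C$ comes from a triple $(ab)c$ with $c\in C$.

Two sweeps find the leftmost and rightmost members of $C$. A third finds the least $Y_p$ between them. Every pair in $C$ has rank at least this $Y_p$.

Walk along a simple path in $C$ from the leftmost member to the rightmost, asking whether each position is at most $p$. The first no gives an edge $ab$ with $M_{ab}=Y_p$. Its triple $(ab)c$ is false, because $M_{ac}\ge Y_p$.

Each sweep has at most $n^2$ outcomes and the walk has at most $n$. Apply Lemma 10. □

### 5.3 Trading Variables for Search

**Theorem 4.** *For every integer $1\le w<n$ there is a model with*

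$$V=O(nw\log n),\qquad D=O(n),\qquad \log S=O\big((n/w)\log^3n\big).$$

*Proof.* Call a node *large* if it has more than $w$ leaves below it. Call it a *fork* if it has at least two large children. The minimal large nodes have disjoint sets of leaves, so there are fewer than $n/w$ forks.

Let $\rho_a$ be the rank of the deepest large ancestor of $a$. Let $W_a=\{b\ne a:M_{ab}>\rho_a\}$, so $|W_a|<w$. The encoding has three parts.

**Labels.** Each species has $O(\log n)$ variables, such that the labels of $a$ and $b$ determine $M_{ab}$. Such labels are standard (see Peleg, 2005).

Explicitly, divide the tree into paths by continuing from each node to a child with most leaves. The route from the root to $a$ meets at most $1+\log n$ of these paths. For each, record the species at its end and the rank of the last node that the route visits on it. A leaf has rank $n$. Then $M_{ab}$ is the smaller of the two ranks recorded for the last path that the labels share.

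**Hash functions.** Carter and Wegman (1979) give a family of maps from the species to $2w$ values in which any two species collide with probability at most $1/(2w)$. Each map is specified by two integers of size $O(n)$.

We store $k=\lceil2\log n\rceil$ such maps $h_1,\dots,h_k$. They are chosen for the tree so that, for all $a\ne b$, some $h_s$ separates $b$ from every member of $W_a\setminus\{b\}$. Independent random maps fail for a given ordered pair with probability at most $2^{-k}\le n^{-2}$. Hence a suitable choice exists.

**Compressed rows.** In the manner of a count-min sketch (Cormode & Muthukrishnan, 2005), store

$$Y_{a,s,y}=\max\big(\{\rho_a\}\cup\{M_{ab}:b\in W_a,\ h_s(b)=y\}\big)$$

for every species $a$, index $s$ and hash value $y$. These $2nwk$ variables dominate the count.

We have $Y_{a,s,h_s(b)}\ge\max(\rho_a,M_{ab})$ for all $s$, with equality for a separating map. Hence

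$$\widehat M_{ab}:=\min_s\min\big(Y_{a,s,h_s(b)},\,Y_{b,s,h_s(a)}\big)=\max\big(M_{ab},\,\min(\rho_a,\rho_b)\big).$$

So $\widehat M_{ab}\ge M_{ab}$. If the inequality is strict, both species have large ancestors below their mrca, which is therefore a fork.

**The procedure.** Take $\Sigma'$ from Lemma 9 and put $H=H(\Sigma')$. Read the hash functions. One sweep then finds an edge $ab$ of $H$ with least $\widehat M_{ab}$. Call that value $\theta$, so $M_{ab}\le\theta$. Repeat the following round.

1. Take a statement $cd\prec ab$ of $\Sigma'$ and read the labels of its species. If it is false, name it and stop.
2. Otherwise take a simple path from $c$ to $d$ in $H$. While it has more than one edge, read the label of a middle vertex and keep a half whose two ends have rank at most $M_{cd}$. Such a half exists by (1).
3. Replace $ab$ by the remaining edge.

Each replacement strictly lowers $M_{ab}$. After it we have $M_{ab}<\theta\le\widehat M_{ab}$, so the mrca of the new edge is a fork. These forks have different ranks, so there are $O(n/w)$ rounds.

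A round reads $O(\log n)$ labels and thus has $2^{O(\log^3n)}$ outcomes. The initial reading and sweep have $2^{O(\log^2n)}$ outcomes. Apply Lemma 10. □

Taking $w$ of order $n^{1-\varepsilon}/\log n$ gives the last row of the table in Section 1.

## 6. Conclusion

Among models with fixed variables and polynomial domains, solved by bounds propagation and backtracking without learning, the ultrametric model has the fewest variables up to logarithmic factors. For triples this holds if search is forbidden. With dates it holds even if polynomial search is allowed, and saving a factor $n^\varepsilon$ in variables forces search exponential in a power of $n$.

We have not determined that power, which lies between $\varepsilon/4$ and $\varepsilon$. It is also open whether triples and fans, without dates, force superpolynomial search in small models. A third question is whether $O(n)$ variables with polynomial domains can be search-free under full domain consistency.
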